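\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\PG}{\mathcal{P}_{\mathrm{Gauss}}}
\newcommand{\PS}{\mathcal{P}_{\mathrm{Sob}}}
\newcommand{\PE}{\mathcal{P}_{\mathrm{emb}}}

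\title{The Minimax Cost of Unknown Covariance in Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression in a Hilbert space under source and capacity conditions when the covariance operator is unknown and the label noise may be small. Without noise, the rate of kernel interpolation on regular designs stops improving once the smoothness exponent of the target exceeds two. We ask whether any other learner can do better. To answer this, we determine the minimax risk for every smoothness as a joint function of the number of labels, the number of unlabeled examples, and the noise level. The result is sharp up to constants for Gaussian designs, and up to logarithmic factors for Sobolev kernels and for general bounded kernels. In the first two cases, saturation at smoothness two binds every learner, linear or not, and we identify the polynomial amount of unlabeled data that removes it. For general bounded kernels, the rate has an additional phase and saturates at smoothness three. Finally, for rough targets with bounded labels, we show that the best known exponent is optimal among predictors in the kernel space, so that such predictors need unlabeled data to reach the classical rate.
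\end{abstract}

\section{Introduction}

In many learning problems, such as building a surrogate for a numerical simulation or distilling a trained network, labels are nearly exact but expensive, while unlabeled inputs are cheap. A practitioner who fits a kernel model, or a linear model on fixed features, wants to know how fast the error falls as labels are added and whether unlabeled inputs can replace some of them. The standard theory describes such a problem by two exponents. The \emph{capacity} exponent $p$ says that the eigenvalues of the feature covariance decay as $j^{-1/p}$. The \emph{source} exponent $\beta$ measures how strongly the target concentrates on the leading eigenvectors, with $\beta=1$ corresponding to bounded norm in the kernel space.

At a constant noise level and for $\beta\ge1$, the answer is well understood. The minimax squared error from $n$ labels is $n^{-\beta/(\beta+p)}$. The lower bound holds even if the covariance is known, and principal component regression attains it without that knowledge \citep{caponnetto2007,dicker2017,blanchard2018}. Kernel ridge regression stops improving at $\beta=2$, which is called \emph{saturation} \citep{li2023}, but a change of algorithm cures this.

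With little or no noise, the situation is different. For Gaussian features, a learner who knows the covariance attains error $n^{-\beta/p}$ from exact labels. Kernel interpolation attains only $n^{-\min\{\beta,2\}/p}$ \citep{bordelon2020,cui2021,long2024}, and changing the spectral filter no longer helps \citep{velikanov2024}. These negative results concern particular families of algorithms, while the available minimax lower bounds hold the covariance fixed. For $\beta>2$ they leave a polynomial gap, which to our knowledge has remained open. Does saturation limit \emph{every} learner? What is the best possible learning curve between the noiseless and noisy regimes? And how many unlabeled examples are worth as much as knowing the covariance?

We answer these questions by determining the minimax risk. Suppose that the learner sees $N$ covariates, of which $n$ carry labels with noise variance $\sigma^2\le1$. For Gaussian features, the minimax risk is, up to constants,
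\begin{equation}\label{eq:intro}
\underbrace{n^{-\beta/p}+\Big(\frac{\sigma^2}{n}\Big)^{\beta/(\beta+p)}}_{\text{known covariance}}
\;+\;
\underbrace{\frac{n^{1-2/p}}{N}+\frac{1}{N^{p/2}}\Big(\frac{\sigma^2}{n}\Big)^{1-p/2}}_{\text{cost of unknown covariance}} .
\end{equation}

Our first contribution is the lower bound. The last two terms of \eqref{eq:intro} do not depend on $\beta$, and for $N=n$ and $\sigma=0$ they equal $n^{-2/p}$. Saturation is therefore an information-theoretic limit. The bound holds for arbitrary nonlinear predictors, even if the eigenvalues are known and the target is a multiple of the top eigenfunction. It also holds for a fixed Sobolev kernel when the input density is unknown but lies between $1/2$ and $2$.

Our second contribution is a matching upper bound, attained by principal component regression with components computed from all $N$ covariates. Together, the bounds show that with exact labels and $\beta>2$, a total of $N\asymp n^{1+(\beta-2)/p}$ covariates is necessary and sufficient to match a learner who knows the covariance. They also reveal an intermediate phase of the supervised learning curve, in which the risk is $\sigma^{2-p}/n$.

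Third, we determine the minimax risk, up to logarithmic factors, over all bounded kernels and under the embedding condition of \citet{fischer2020}. Over bounded kernels, the noiseless exponent equals $\beta$ up to $\beta=2$, grows with slope $1-p$ up to $\beta=3$, and is constant afterwards.

Finally, we consider rough targets with bounded labels. Here the best known rates for predictors in the kernel space fall short of $n^{-\beta/(\beta+p)}$ \citep{pillaud2018,lin2020,fischer2020}. We show that this loss is also a cost of the unknown covariance, and we find how much unlabeled data removes it.

\subsection{Related work}

Minimax rates at constant noise are due to \citet{caponnetto2007} and \citet{steinwart2009}, with extensions to arbitrary smoothness by \citet{dicker2017} and \citet{blanchard2018}. The closest work to ours concerns low noise. \citet{cui2021} describe how ridge regression passes from noiseless to noisy rates for Gaussian designs. \citet{velikanov2024} compute the error of general spectral algorithms in two solvable models and find that noiseless saturation persists. \citet{long2024} prove near-optimal rates and saturation for noiseless kernel ridge regression. \citet{jun2019} and \citet{berthier2020} give low-noise guarantees for other specific algorithms. When the eigenfunctions are known, least squares on the leading ones does not saturate \citep{krieg2021}. Our lower bounds differ from these results in that they apply to all learners and let the covariance vary.

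Our work also relates to the study of what a learner gains from knowing the covariate distribution. In unconstrained, well-specified linear regression, this knowledge does not change the minimax risk \citep{mourtada2022}. It can help when the linear model is misspecified \citep{chakrabortty2018,azriel2022}, or when one predictor must serve several objectives \citep{wegel2025,fallah2025}. For a two-group regression problem in finite dimension, \citet{fallah2025} prove lower bounds by treating separately a subproblem with known covariance and one in which the covariance is perturbed in directions coupled to the signal. We use the same division. Our perturbations must in addition preserve a source condition and remain undetectable from exact labels. \citet{caponnetto2010} use unlabeled data to obtain the classical rate for rough targets, and our lower bound in that setting adapts a rare-point construction of \citet{shamir2015}.

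The estimator that we analyze is not new. Regression on eigenvectors computed from unlabeled data appears in \citet{belkin2004} and \citet{ji2012}. What we add is a sharp bound on the part of its error that comes from estimating those eigenvectors.

Section~\ref{sec:framework} states the estimation problem, and Section~\ref{sec:classes} introduces the model classes and the estimator. Sections~\ref{sec:known} and~\ref{sec:unknown} treat known and unknown covariance, Section~\ref{sec:rough} treats rough targets, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains all proofs.

\section{Framework}\label{sec:framework}

Let $\HH$ be an infinite-dimensional separable Hilbert space. A covariate $X\in\HH$ has law $\nu$, called the \emph{design}, with $\EE\|X\|^2<\infty$. Kernel regression is the case in which $X$ is the feature vector $k(Z,\cdot)$ of an input $Z$. The covariance $\Sigma=\EE[X\otimes X]$ has nonzero eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenvectors $v_1,v_2,\dots$. The eigenfunctions $\phi_j=\mu_j^{-1/2}\ip{v_j}{\cdot}$ are orthonormal in $L^2(\nu)$.

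\subsection{Minimax risk}

The learner observes independent covariates $X_1,\dots,X_N\sim\nu$ and labels
\[
Y_i=f(X_i)+\sigma\xi_i,\qquad i=1,\dots,n,
\]
where the $\xi_i$ are standard Gaussian and independent of each other and of the covariates. Throughout, $N\ge n\ge3$ and $\sigma\in[0,1]$. Supervised learning is the case $N=n$.

\begin{definition}
The minimax risk over a class $\mathcal P$ of pairs $(\nu,f)$ is
\[
\MM(n,N,\sigma)=\inf_{\widehat f}\ \sup_{(\nu,f)\in\mathcal P}\ \EE\|\widehat f-f\|_\nu^2 ,
\]
where the learner may be randomized and may return any measurable function $\widehat f:\HH\to\RR$. We write $N=\infty$ when the learner is told $\nu$.
\end{definition}

\subsection{Notation}

We write $\|\cdot\|$ for the norm of $\HH$ and for the operator norm, $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$, and $\|g\|_m^2=m^{-1}\sum_{i\le m}g(X_i)^2$. A vector $w\in\HH$ is identified with the function $\ip{w}{\cdot}$, so that $\|w\|_\nu^2=\ip{w}{\Sigma w}$. We set $\hS_m=m^{-1}\sum_{i\le m}X_i\otimes X_i$ and $\hS_\infty=\Sigma$. For $\lambda>0$, let
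\[
\Sigma_\lambda=\Sigma+\lambda I,\qquad \ell_\lambda(x)=\ip{x}{\Sigma_\lambda^{-1}x}.
\]
The vectors $e_0,e_1,\dots$ are orthonormal, and $\nu\wedge\nu'$ is the minimum of two measures. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on the parameters of the model class, and never on $n$, $N$, $\sigma$ or $\lambda$.

\section{Model Classes}\label{sec:classes}

\subsection{Assumptions}

Fix $p\in(0,1)$ and $\beta>0$. Two assumptions are in force throughout the paper.

\begin{assumption}[Capacity]\label{as:cap}
The eigenvalues satisfy $\mu_j\le j^{-1/p}$ for all $j$.
\end{assumption}

\begin{assumption}[Source]\label{as:src}
The target is $f=\sum_j\mu_j^{\beta/2}u_j\phi_j$ for a sequence with $\sum_ju_j^2\le1$.
\end{assumption}

Together they give $\|f\|_\nu\le1$. For $\beta<1$ the target need not belong to $\HH$, which is known as the misspecified case. As usual, smoothness is measured in the eigenbasis of the design. A learner who does not know the design therefore does not know exactly which functions are smooth.

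\begin{definition}\label{def:classes}
The following classes consist of the pairs $(\nu,f)$ that satisfy Assumptions~\ref{as:cap} and~\ref{as:src} and one further condition.
\begin{enumerate}
\item[(i)] In $\PG$, the design is centered Gaussian with $\mu_j=j^{-1/p}$. We set $\alpha=p$.
\item[(ii)] In $\PS$, we have $X=k(Z,\cdot)$, where $Z$ has a density with values in $[1/2,2]$ on the torus $[0,1)^d$ and
\[
k(z,z')=\kappa\sum_{m\in\mathbb Z^d}(1+|m|^2)^{-d/(2p)}\cos\big(2\pi\, m\cdot(z-z')\big).
\]
The constant $\kappa>0$ is fixed and small enough that Assumption~\ref{as:cap} holds for all such densities. We set $\alpha=p$.
\item[(iii)] In $\PE$, for a given $\alpha\in[p,1]$, the design satisfies $\sum_j\mu_j^\alpha\phi_j(X)^2\le1$ almost surely.
\end{enumerate}
\end{definition}

The first class is the usual solvable model of learning curves. The second uses the kernel of the periodic Sobolev space of order $d/(2p)$. The third imposes the embedding condition of \citet{fischer2020}. For $\alpha=1$ that condition reads $\|X\|\le1$, so the class covers all kernels bounded by one.

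\subsection{Empirical estimator}

Given $\lambda\in(0,1]$, let $V$ be the span of the eigenvectors of $\hS_N$ with eigenvalue at least $\lambda$. Let $\widehat w$ be the minimizer of $\sum_{i\le n}(Y_i-\ip{w}{X_i})^2$ over $w\in V$, with ties broken by least norm. The estimator is
\begin{equation}\label{eq:est}
\widehat f_\lambda=\widehat w\cdot\mathbf 1\{\lambda\|\widehat w\|^2\le7\}.
\end{equation}
The indicator only limits the loss on unlikely samples. To state the risk bound, define the events
\[
\Ev_m=\big\{\|\Sigma_\lambda^{-1/2}(\hS_m-\Sigma)\Sigma_\lambda^{-1/2}\|\le1/4\big\}
\]
and the fourth-moment quantity
\begin{equation}\label{eq:Gamma}
\Gamma(\lambda)=\sup_{\sum_j u_j^2\le1}\EE\big[g_u(X)^2\,\ell_\lambda(X)\big],
\qquad
g_u=\sum_{j:\,\mu_j>2\lambda}\mu_j^{(\beta-2)/2}u_j\phi_j .
\end{equation}

\begin{proposition}\label{prop:decomp}
Under Assumptions~\ref{as:cap} and~\ref{as:src}, for all $\lambda\in(0,1]$ and $n\le N\le\infty$,
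\[
\EE\|\widehat f_\lambda-f\|_\nu^2\lesssim
\lambda^\beta+\frac{\sigma^2\lambda^{-p}}{n}+\frac{\lambda^2\,\Gamma(\lambda)}{N}
+\frac{\PP(\Ev_n^c)+\PP(\Ev_N^c)}{\lambda}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:decomp}. The first two terms are the usual bias and variance. The third measures how much of the signal leaks out of the estimated principal subspace. The fourth is negligible once $\lambda$ exceeds the finest scale that $n$ labels can resolve. We denote this scale, and a version of it with a logarithmic margin, by
\[
\lambda_n=n^{-1/\alpha},
\qquad
\bar\lambda_n=
\begin{cases}
\lambda_n&\text{for }\PG,\\
\big((\log n)/n\big)^{1/\alpha}&\text{for }\PS\text{ and }\PE.
\end{cases}
\]

\section{Estimation with Known Covariance}\label{sec:known}

We begin with the benchmark in which the design is known.

\begin{theorem}\label{thm:known}
For each class in Definition~\ref{def:classes},
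\[
\lambda_n^\beta+\Big(\frac{\sigma^2}{n}\Big)^{\beta/(\beta+p)}
\lesssim\MM(n,\infty,\sigma)\lesssim
\bar\lambda_n^\beta+\Big(\frac{\sigma^2}{n}\Big)^{\beta/(\beta+p)} .
\]
\end{theorem}

Both terms are familiar from the literature on noisy regression and on sampling recovery \citep{caponnetto2007,krieg2021,long2024}. We include a proof in Appendix~\ref{app:known}, since we need bounds that are uniform in $\sigma$. Both terms keep improving as $\beta$ grows, so there is no saturation when the covariance is known.

\section{Estimation with Unknown Covariance}\label{sec:unknown}

We now turn to finite $N$. The answer involves one further exponent,
\begin{equation}\label{eq:omega}
\omega=\alpha-\Big(1-\frac p\alpha\Big)\gamma,
\qquad\text{where}\quad
\gamma=\min\big\{\max\{\beta-2,0\},\,\alpha\big\}.
\end{equation}
It equals $\alpha$ for $\beta\le2$ and decreases linearly to $p$ at $\beta=2+\alpha$. For $\PG$ and $\PS$, we simply have $\omega=p$. For $\lambda_0\in(0,1]$, define
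\[
\Psi(\lambda_0)=\min_{\lambda_0\le\lambda\le1}
\Big\{\lambda^\beta+\frac{\sigma^2\lambda^{-p}}{n}+\frac{\lambda^{2-\omega}}{N}\Big\}.
\]

\subsection{Upper and lower bounds}

\begin{theorem}\label{thm:main}
For each class in Definition~\ref{def:classes}, all $N\ge n\ge3$ and all $\sigma\in[0,1]$,
\[
\Psi(\lambda_n)\lesssim\MM(n,N,\sigma)\lesssim\Psi(\bar\lambda_n).
\]
The upper bound is attained by \eqref{eq:est} for a suitable $\lambda$, or else by the zero predictor. Moreover,
\begin{equation}\label{eq:explicit}
\Psi(\lambda_n)\asymp
n^{-\beta/\alpha}+\Big(\frac{\sigma^2}{n}\Big)^{\frac{\beta}{\beta+p}}
+\frac{n^{-(2-\omega)/\alpha}}{N}
+\frac1N\Big(\frac{N\sigma^2}{n}\Big)^{\frac{2-\omega}{2-\omega+p}} .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For $\PG$ the two bounds coincide and give \eqref{eq:intro}. For the other two classes they differ by at most a factor $(\log n)^{\max\{\beta,2\}/\alpha}$, and they coincide whenever the minimum in $\Psi(\lambda_n)$ is attained above $\bar\lambda_n$.

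The new terms come from problems in which the target is an exact eigenfunction of the design, with a large eigenvalue. Such a target satisfies the source condition however large $\beta$ is, but it moves when the design moves. In the Gaussian case, $N$ covariates cannot detect a rotation of the top eigenvector by an angle of order $\sqrt{\lambda/N}$ toward an eigenvector with eigenvalue $\lambda$. This rotation changes the target by $\lambda^2/N$ in squared error. About $\lambda^{-p}$ directions are available, for a total of $\lambda^{2-p}/N$.

Two points need care. First, for a fixed kernel we cannot rotate the design. We instead prescribe the target and solve for an input density that makes it an eigenfunction. Second, with exact labels, different targets generate mutually singular data, so comparing them in pairs gives nothing. We compare instead with a reference model that keeps the true labeling rule and changes only the design. In that model, the labels carry no information about the null space of the labeled data matrix.

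\subsection{Learning curves without unlabeled data}

Setting $N=n$ in \eqref{eq:explicit} and identifying the largest term gives the following two corollaries.

\begin{corollary}\label{cor:gauss}
Let $\beta>2$. For $\PG$, and up to logarithmic factors for $\PS$,
\[
\MM(n,n,\sigma)\asymp
\begin{cases}
n^{-2/p}&\text{if } n\le\sigma^{-p},\\
\sigma^{2-p}/n&\text{if }\sigma^{-p}\le n\le\sigma^{2-\beta-p},\\
(\sigma^2/n)^{\beta/(\beta+p)}&\text{if } n\ge\sigma^{2-\beta-p}.
\end{cases}
\]
In particular, $\MM(n,n,0)\asymp n^{-2/p}$ for every $\beta>2$.
\end{corollary}

Thus no learner improves on the exponent of kernel interpolation. Smoothness beyond $\beta=2$ has no effect on the minimax risk until the third phase begins.

\begin{corollary}\label{cor:bounded}
For $\PE$ with $\alpha=1$, up to logarithmic factors,
\[
\MM(n,n,0)\asymp
\begin{cases}
n^{-\beta}&\text{if }\beta\le2,\\
n^{-2-(1-p)(\beta-2)}&\text{if }2\le\beta\le3,\\
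n^{-(3-p)}&\text{if }\beta\ge3.
\end{cases}
\]
\end{corollary}

The middle phase arises because a bounded kernel may have eigenfunctions that concentrate on a set of small probability. For $\beta<3$, the hardest target is an eigenfunction of this kind, supported where the design is most difficult to estimate.

\subsection{The value of unlabeled data}

Let $\lambda_*=\max\{\lambda_n,(\sigma^2/n)^{1/(\beta+p)}\}$, so that the rate with known covariance is $\lambda_*^\beta$.

\begin{corollary}\label{cor:unlabeled}
We have $\Psi(\lambda_n)\lesssim\lambda_*^\beta$ if and only if $N\gtrsim\lambda_*^{2-\omega-\beta}$, where each implicit constant may depend on the other. In particular, for $\PG$ with $\sigma=0$ and $\beta>2$, the rate with known covariance is attainable if and only if $N\gtrsim n^{1+(\beta-2)/p}$.
\end{corollary}

The proof is in Appendix~\ref{app:unlabeled}. The condition holds already at $N=n$ when $\beta\le2$ or when $\sigma$ is constant. This explains why the classical theory shows no benefit from unlabeled data for smooth targets.

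\paragraph{Dividing a budget between labels and covariates:} Consider $\PG$ with $\sigma=0$ and $\beta>2$, and suppose that a label costs $c\ge1$ times as much as a covariate. By \eqref{eq:intro}, spending half of the budget on each is optimal up to constants. Compared with buying only labeled examples, this reduces the risk by a factor of order $\min\{c,n^{(\beta-2)/p}\}$.

\section{Rough Targets with Bounded Labels}\label{sec:rough}

When $\beta+p<\alpha$ and $\sigma=1$, the risk in Theorem~\ref{thm:main} is $n^{-\beta/\alpha}$ up to logarithms, whatever the value of $N$. This matches the exponent that \citet{zhang2024} obtain for spectral algorithms. The hard targets in that case are not uniformly bounded. For bounded targets, \citet{pillaud2018} and \citet{fischer2020} obtain the same exponent without a matching lower bound. We show that it is optimal among predictors in $\HH$, and that unlabeled data now improve it.

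Let $\MM_{\mathrm{lin}}(n,N)$ be the minimax risk over $\PE$ after two changes. The labels may have any distribution with $|Y|\le1$ and $\EE[Y\mid X]=f(X)$, and the learner must return an element of $\HH$.

\begin{theorem}\label{thm:rough}
For $0<\beta\le2$ and $N\ge n\ge3$,
\[
n^{-\beta/(\beta+p)}+N^{-\beta/\alpha}
\lesssim\MM_{\mathrm{lin}}(n,N)\lesssim
n^{-\beta/(\beta+p)}+\Big(\frac{\log N}{N}\Big)^{\beta/\alpha}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:rough}. Up to a logarithm, $N\asymp n^{\alpha/(\beta+p)}$ covariates are necessary and sufficient for the classical rate. Hence the unlabeled data used by \citet{caponnetto2010} cannot be dispensed with. The restriction to $\HH$ is essential here, since clipping the predictions restores the classical rate without unlabeled data \citep{jun2019}.

\begin{remark}
The lower bounds for $\PE$ are worst-case statements over the class. They do not assert that every kernel with the given exponents is equally hard. The lower bound for $\PS$ concerns a single fixed kernel.
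\end{remark}

\section{Conclusion}\label{sec:conclusion}

A source condition describes the target in terms of the covariance, so a learner can exploit it only as far as the covariance can be estimated. For smooth targets at constant noise, this limitation is hidden by the variance. At low noise it determines the minimax risk and accounts for saturation, and unlabeled data relax it at the rate given in Theorem~\ref{thm:main}.

Several questions remain. We have not determined whether the logarithmic factors in the upper bounds for $\PS$ and $\PE$ are necessary. Our choice of $\lambda$ uses the exponents and the noise level, and a data-driven choice that works uniformly down to $\sigma=0$ would be useful. It would also be natural to ask how the cost of unknown covariance falls when the input density is known to be smooth.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Auxiliary results}

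\begin{lemma}\label{lem:leverage}
In each class, for all $\lambda\in(0,1]$ and $w\in\HH$,
\[
\EE\,\ell_\lambda(X)\le\frac{\lambda^{-p}}{1-p},
\qquad
\EE\big[\ip{w}{X}^2\ell_\lambda(X)\big]\lesssim\lambda^{-\alpha}\|w\|_\nu^2 .
\]
In $\PS$ and $\PE$, we also have $\ell_\lambda(X)\lesssim\lambda^{-\alpha}$ almost surely.
\end{lemma}

\begin{proof}
Almost surely, $\ell_\lambda(X)=\sum_j\frac{\mu_j}{\mu_j+\lambda}\phi_j(X)^2$. Its mean is at most $\int_0^\infty\min\{1,t^{-1/p}/\lambda\}\,dt=\lambda^{-p}/(1-p)$. In $\PG$, the second claim follows from $\EE[\ip{w}{X}^2\phi_j(X)^2]\le3\|w\|_\nu^2$. In the other classes it follows from the almost sure bound, which we now prove.

In $\PE$, use $\mu/(\mu+\lambda)\le(\mu/\lambda)^\alpha$. In $\PS$, let $\Sigma^0$ be the covariance under the uniform density. Since $\Sigma\succeq\Sigma^0/2$, we have $\ell_\lambda(x)\le2\ip{x}{(\Sigma^0+\lambda I)^{-1}x}$. By translation invariance, the right side is the same for all $x=k(z,\cdot)$. It therefore equals its mean under the uniform density, which is at most $2\lambda^{-p}/(1-p)$.
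\end{proof}

\begin{lemma}\label{lem:conc}
For each class there is a constant $C_0\ge1$ such that $\PP(\Ev_m^c)\lesssim\lambda^{\beta+2}$ whenever $C_0\bar\lambda_n\le\lambda\le1$ and $m\ge n$.
\end{lemma}

\begin{proof}
The vectors $\Sigma_\lambda^{-1/2}X_i$ have squared norm $\ell_\lambda(X_i)$. Their covariance $A$ satisfies $\|A\|\le1$ and $\Tr A=\EE\,\ell_\lambda(X)$. Let $\widehat A$ be their sample covariance, so that $\Ev_m=\{\|\widehat A-A\|\le1/4\}$.

For centered Gaussian vectors with $\|A\|\le1$, the inequality of \citet{koltchinskii2017} gives an absolute constant $C$ such that, for every $t\ge1$, with probability at least $1-e^{-t}$,
\[
\|\widehat A-A\|\le C\Big(\sqrt{\frac{\Tr A+t}{m}}+\frac{\Tr A+t}{m}\Big).
\]
In $\PG$ we have $\Tr A\le C_0^{-p}n/(1-p)$ and $n\ge C_0^p$. Take $t=cn$ with $c$ a small absolute constant, and then take $C_0$ large. This gives $\PP(\Ev_m^c)\le e^{-cn}\lesssim\lambda_n^{\beta+2}$.

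For vectors with squared norm at most $L$ and $\|A\|\le1$, \citet[Lemma 1]{oliveira2010} gives $\PP(\|\widehat A-A\|>1/4)\le4m^2e^{-cm/L}$ with an absolute $c>0$. The bound does not involve the dimension, so it extends to $\HH$ by finite-rank projection. In $\PS$ and $\PE$, Lemma~\ref{lem:leverage} allows $L\lesssim C_0^{-\alpha}n/\log n$. Hence $\PP(\Ev_m^c)\le4m^2n^{-Km/n}$, where $K\ge2$ can be made as large as we wish by increasing $C_0$. Since $m^2\le n^{2+2m/n}$, this is at most $4n^{4-K}$. Take $K=4+(\beta+2)/\alpha$.
\end{proof}

The next lemma combines Fano's inequality for general priors \citep{chen2016} with a reference measure that accommodates exact labels.

\begin{lemma}\label{lem:fano}
Let $f_0,\psi_1,\dots,\psi_D$ be measurable functions. For $\theta\in\RR^D$, write $\psi_\theta=\sum_j\theta_j\psi_j$ and $f_\theta=f_0+\psi_\theta$. Let $\Pi=\mathsf N(0,\tau^2I_D)$ with $\tau>0$, let $K\ge1$, and let $\nu_0$ be a design. Suppose that a Borel set $\Theta\subseteq\RR^D$ and designs $(\nu_\theta)_{\theta\in\Theta}$ satisfy, for all $\theta,\theta'\in\Theta$,
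\begin{enumerate}
\item[(a)] $\Pi(\Theta)\ge e^{-KD}$;
\item[(b)] $N\cdot\KL(\nu_\theta\|\nu_0)\le KD$;
\item[(c)] $\|\psi_\theta\|_{\nu_\theta}^2\le KD\tau^2$;
\item[(d)] $\int\psi_{\theta-\theta'}^2\,d(\nu_\theta\wedge\nu_{\theta'})\ge\|\theta-\theta'\|^2/K$.
\end{enumerate}
If $D\ge2n$ or $\tau^2\le\sigma^2/n$, then the minimax risk over $\{(\nu_\theta,f_\theta):\theta\in\Theta\}$ is at least $c_KD\tau^2$, where $c_K>0$ depends only on $K$.
\end{lemma}

\begin{proof}
We bound the Bayes risk, so we may take the learner to be deterministic. Under $\PP$, draw $\theta\sim\Pi(\cdot\mid\Theta)$ and then draw the data from $(\nu_\theta,f_\theta)$. Under $\QQ$, draw $\theta\sim\Pi$ and, independently, draw the covariates from $\nu_0$. The labels under $\QQ$ are $f_\theta(X_i)+\sigma\xi_i$ if $D\ge2n$, and $f_0(X_i)+\sigma\xi_i$ otherwise.

Apply the chain rule to $\KL(\PP\|\QQ)$. The prior and the covariates each contribute at most $KD$, by (a) and (b). If $D\ge2n$, the labels have the same conditional law under both measures and contribute nothing. Otherwise they contribute at most $nKD\tau^2/(2\sigma^2)\le KD/2$, by (c). Thus $\KL(\PP\|\QQ)\le3KD$.

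Let $\varepsilon=e^{-32K}/(8eK)$ and consider the event
\[
A=\big\{\theta\in\Theta,\ \|\widehat f-f_\theta\|_{\nu_\theta}^2\le\varepsilon D\tau^2\big\}.
\]
Fix the data. If $A$ holds for both $\theta$ and $\theta'$, then (d) and the triangle inequality in $L^2(\nu_\theta\wedge\nu_{\theta'})$ give $\|\theta-\theta'\|^2\le R^2$, where $R^2=4K\varepsilon D\tau^2$. So $A$ confines $\theta$ to a ball of radius $R$ determined by the data.

Let $k=\lceil D/2\rceil$. If $D\ge2n$, let $U$ be a $k$-dimensional subspace of the null space of the $n\times D$ matrix $(\psi_j(X_i))$, chosen as a function of the covariates. Otherwise, let $U$ be any fixed $k$-dimensional subspace. In both cases, under $\QQ$ and given the data, the projection of $\theta$ onto $U$ has law $\mathsf N(0,\tau^2I_U)$. Its density is at most $(2\pi\tau^2)^{-k/2}$, and a ball of radius $R$ in $U$ has volume at most $(2\pi eR^2/k)^{k/2}$. Hence
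\[
\QQ(A)\le\Big(\frac{eR^2}{k\tau^2}\Big)^{k/2}\le(8eK\varepsilon)^{k/2}\le e^{-8KD}.
\]
By data processing, $\PP(A)\log(1/\QQ(A))\le\KL(\PP\|\QQ)+\log2\le4KD$. Therefore $\PP(A)\le1/2$, and the Bayes risk is at least $\varepsilon D\tau^2/2$.
\end{proof}

For discrete designs, we use the following form of Assouad's lemma \citep[Chapter 2]{tsybakov2009}.

\begin{lemma}\label{lem:assouad}
Let $0<q\le1/2$ and $0\le\delta\le1/2$, and let $x_j^\pm$, $j\le D$, be distinct points. For $s\in\{-1,1\}^D$, suppose that
\[
\nu_s(\{x_j^\pm\})=\frac q2(1\pm\delta s_j),\qquad f_s(x_j^\pm)=F\pm\Delta s_j,
\]
and that the law of $(X,Y)$ away from these points does not depend on $s$. Suppose that $Nq\delta^2\le1$, and that $nq\le1$ or $nq\Delta^2\le\sigma^2$. Then the minimax risk over this family is at least $cDq\Delta^2$ for an absolute $c>0$. The conclusion also holds, with $1$ in place of $\sigma$, if $F=0$ and the labels take values in $\{-1,1\}$ with conditional mean $f_s$.
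\end{lemma}

\begin{proof}
We may assume $\Delta>0$. Let $s$ and $s'$ differ in one coordinate. The Hellinger affinity between their laws is $1-q+q\sqrt{1-\delta^2}\ge1-q\delta^2$ for an unlabeled example. For a labeled example it is
\[
1-q+q\sqrt{1-\delta^2}\,e^{-\Delta^2/(2\sigma^2)}\ge1-q\min\{1,\delta^2+\Delta^2/\sigma^2\}.
\]
For binary labels the exponential is replaced by $\sqrt{1-\Delta^2}$, and the same bound holds with $\sigma=1$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the affinity of the full samples is at least
\[
\exp\big(-2Nq\delta^2-2nq\min\{1,\Delta^2/\sigma^2\}\big)\ge e^{-4}.
\]
The two error probabilities of any test sum to at least half the squared affinity. For uniformly random $s$, the sign of $\widehat f(x_j^+)-F$ therefore differs from $s_j$ with probability at least $e^{-8}/4$. Each such error adds at least $q\Delta^2/4$ to the loss. Sum over $j$.
\end{proof}

Finally, we record how lower bounds at different scales combine. Let $\mathcal V(\lambda)=\sigma^2\lambda^{-p}/n$. Call a nonnegative function $\mathcal B$ \emph{unavoidable} if
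\begin{equation}\label{eq:unavoidable}
\MM\gtrsim\mathcal B(\lambda_n)
\qquad\text{and}\qquad
\MM\gtrsim\min\{\mathcal B(\lambda),\mathcal V(\lambda)\}\quad\text{for all }\lambda\in[\lambda_n,1].
\end{equation}
The second requirement is trivial when $\sigma=0$. A sum of two unavoidable functions is unavoidable.

\begin{lemma}\label{lem:cross}
If $\mathcal B$ is continuous and unavoidable, and $\mathcal B(1)\ge1$, then $\MM\gtrsim\min_{\lambda_n\le\lambda\le1}\{\mathcal B(\lambda)+\mathcal V(\lambda)\}$.
\end{lemma}

\begin{proof}
If $\mathcal B(\lambda_n)\ge\mathcal V(\lambda_n)$, use the first part of \eqref{eq:unavoidable}. Otherwise, since $\mathcal B(1)\ge1\ge\mathcal V(1)$, the two functions agree at some $\lambda\in[\lambda_n,1]$. Use the second part there.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:decomp}}\label{app:decomp}

Let $\Ev=\Ev_n\cap\Ev_N$, and let $Q$ be the orthogonal projection onto $V^\perp$. When $N=\infty$, read $\|\cdot\|_N$ as $\|\cdot\|_\nu$.

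\paragraph{Comparison of norms:} On $\Ev$, for $m\in\{n,N\}$ and all $w\in\HH$,
\[
\big|\|w\|_m^2-\|w\|_\nu^2\big|\le\tfrac14\big(\|w\|_\nu^2+\lambda\|w\|^2\big).
\]
By definition of $V$, we have $\|w\|_N^2\ge\lambda\|w\|^2$ on $V$ and $\|w\|_N^2\le\lambda\|w\|^2$ on $V^\perp$. Applying the display first with $m=N$ and then with $m=n$ gives
\begin{align}
w\in V:&\qquad \lambda\|w\|^2\le\tfrac53\|w\|_\nu^2,\qquad \|w\|_\nu^2\le3\|w\|_n^2;\label{eq:inV}\\
w\in V^\perp:&\qquad \|w\|_\nu^2\le\tfrac53\lambda\|w\|^2,\qquad \|w\|_n^2\le\tfrac73\lambda\|w\|^2.\label{eq:outV}
\end{align}
By \eqref{eq:inV} and the min-max principle, $\Sigma$ has at least $\dim V$ eigenvalues that are at least $3\lambda/5$. Hence $\dim V\le2\lambda^{-p}$. By \eqref{eq:outV}, $\|Q\Sigma_\lambda^{1/2}\|^2=\|Q\Sigma_\lambda Q\|\le3\lambda$.

\paragraph{Signal outside the principal subspace:} For $k\ge0$, define the finite sums
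\[
w_k=\sum_{j:\,\mu_j>2\lambda}\mu_j^{(\beta-1)/2-k}u_jv_j .
\]
Then $f=w_0+r$ with $\|r\|_\nu^2\le(2\lambda)^\beta$, and $w_k=\Sigma w_{k+1}$. We bound $Qw_0$ by a vector form of the argument of \citet{davis1970}. Since $Q$ commutes with $\hS_N$,
\[
Qw_k=Q(\Sigma-\hS_N)w_{k+1}+\hS_NQw_{k+1}.
\]
Let $S_k=\|\Sigma_\lambda^{-1/2}(\hS_N-\Sigma)w_k\|$. On $\Ev$ we obtain $\|Qw_k\|\le\sqrt{3\lambda}\,S_{k+1}+\lambda\|Qw_{k+1}\|$. Since $\lambda^k\|w_k\|\le2^{-k}\|w_0\|\to0$,\[
\|Qw_0\|\le\sqrt{3\lambda}\sum_{k\ge1}\lambda^{k-1}S_k .
\]
Each $S_k$ is the norm of a centered average of $N$ independent vectors, so $\EE S_k^2\le\EE[\ip{w_k}{X}^2\ell_\lambda(X)]/N$. As a function, $(2\lambda)^{k-1}w_k$ equals $g_{u'}$ in \eqref{eq:Gamma}, where $u'_j=(2\lambda/\mu_j)^{k-1}u_j$ satisfies $|u'_j|\le|u_j|$ whenever $\mu_j>2\lambda$. Hence $\EE(\lambda^{k-1}S_k)^2\le4^{1-k}\Gamma(\lambda)/N$. Minkowski's inequality now gives
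\begin{equation}\label{eq:leak}
\EE\big[\mathbf 1_\Ev\|Qw_0\|^2\big]\le12\,\lambda\,\Gamma(\lambda)/N .
\end{equation}

\paragraph{The least squares step:} Let $\bar w=w_0-Qw_0\in V$ and $e=f-\bar w=r+Qw_0$. The vector $(\ip{\widehat w-\bar w}{X_i})_{i\le n}$ is the orthogonal projection of $(e(X_i)+\sigma\xi_i)_{i\le n}$ onto a subspace of dimension at most $\dim V$. This subspace and $e$ depend only on the covariates, so
\[
\EE_\xi\|\widehat w-\bar w\|_n^2\le\|e\|_n^2+\sigma^2\dim V/n.
\]
On $\Ev$, it follows from \eqref{eq:inV} and \eqref{eq:outV} that
\begin{align*}
\EE_\xi\|\widehat w-f\|_\nu^2
&\le2\|e\|_\nu^2+6\|e\|_n^2+12\sigma^2\lambda^{-p}/n\\
&\lesssim\|r\|_\nu^2+\|r\|_n^2+\lambda\|Qw_0\|^2+\sigma^2\lambda^{-p}/n.
\end{align*}
The function $r$ is deterministic, so $\EE\|r\|_n^2=\|r\|_\nu^2$. Together with \eqref{eq:leak}, this bounds $\EE[\mathbf 1_\Ev\|\widehat w-f\|_\nu^2]$ by the first three terms of the proposition.

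\paragraph{Truncation:} On $\Ev$, if $\lambda\|\widehat w\|^2>7$, then $\|\widehat w\|_\nu>2$ by \eqref{eq:inV}. In that case $\|\widehat w-f\|_\nu>1\ge\|f\|_\nu$, so replacing $\widehat w$ by zero decreases the loss. Off $\Ev$, the loss is at most $14/\lambda+2\le16/\lambda$, because $\mu_1\le1$. This gives the fourth term. \qed

\subsection{Proof of Theorem~\ref{thm:known}}\label{app:known}

For $\lambda_0\in(0,1]$, the minimum of $\lambda^\beta+\mathcal V(\lambda)$ over $[\lambda_0,1]$ is of order $\lambda_0^\beta+(\sigma^2/n)^{\beta/(\beta+p)}$.

\subsubsection*{Upper bound}

Let $\lambda$ be the minimizer for $\lambda_0=\bar\lambda_n$. If $C_0\lambda\le1$, apply Proposition~\ref{prop:decomp} with $N=\infty$ and Lemma~\ref{lem:conc} at the level $C_0\lambda$. Otherwise, the zero predictor has risk at most $1\lesssim\lambda^\beta$.

\subsubsection*{Lower bound}

By Lemma~\ref{lem:cross}, it suffices to show that $\lambda^\beta$ is unavoidable. Fix $\lambda\in[\lambda_n,1]$. Each family below uses a single design, so the bound holds for every $N\le\infty$.

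\paragraph{Gaussian and Sobolev classes:} Let $\nu_0$ be a fixed design in $\PG$, or the uniform design in $\PS$. In both cases $\mu_j\asymp j^{-1/p}$. In Lemma~\ref{lem:fano}, take
\[
D=\lceil2\lambda^{-p}\rceil,\quad f_0=0,\quad\psi_j=\phi_j,\quad\nu_\theta=\nu_0,\quad\Theta=\{\|\theta\|^2\le2D\tau^2\}.
\]
Conditions (a)--(d) hold with $K=2$, the first by Markov's inequality. The source condition holds if $2D\tau^2\le\mu_D^\beta$. When $\lambda=\lambda_n$ we have $D\ge2n$, and we take $\tau^2=\mu_D^\beta/(2D)$. For general $\lambda$, we take the minimum of this value and $\sigma^2/n$. Since $\mu_D\asymp\lambda$, this proves \eqref{eq:unavoidable}.

\paragraph{Embedding class:} Set
\begin{equation}\label{eq:params}
c_0=6^{-1/p},\qquad D=\lfloor\lambda^{-p}\rfloor,\qquad q=\lambda^\alpha/2,\qquad \mu=c_0\lambda/4,\qquad b=\sqrt{\mu/q}.
\end{equation}
Put mass $q/2$ on each of the points $x_j^\pm=\pm be_j$ for $j=1,\dots,D$, and the remaining mass on the origin. The covariance has $D$ nonzero eigenvalues, all equal to $\mu\le D^{-1/p}$, and the embedding sum is at most $\mu^\alpha/q\le1$. The target $f_s=(\Delta/b)\sum_js_je_j$ satisfies the source condition if $Dq\Delta^2\le\mu^\beta$.

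Apply Lemma~\ref{lem:assouad} with $\delta=F=0$. When $\lambda=\lambda_n$ we have $nq\le1$, and we take $q\Delta^2=\mu^\beta/D$. For general $\lambda$, we take the minimum of this value and $\sigma^2/n$. This proves \eqref{eq:unavoidable}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection*{Upper bound}

We claim that, for $\lambda\in[\lambda_n,1]$,
\begin{equation}\label{eq:Gammabound}
\lambda^2\Gamma(\lambda)/N\lesssim\lambda^\beta+\lambda^{2-\omega}/N .
\end{equation}
If $\beta\le2$, then $\|g_u\|_\nu^2\le(2\lambda)^{\beta-2}$, and Lemma~\ref{lem:leverage} gives $\lambda^2\Gamma(\lambda)/N\lesssim\lambda^{\beta-\alpha}/N\le\lambda^\beta$. If $\beta>2$, then $\|g_u\|_\nu\le1$ and $\Gamma(\lambda)\lesssim\lambda^{-\alpha}$. This proves \eqref{eq:Gammabound} for $\PG$ and $\PS$.

It remains to treat $\PE$ with $\beta>2$. Since $\mu_j\le1$, we can write $g_u=\sum_j\mu_j^{\gamma/2}u'_j\phi_j$ with $\sum_j(u'_j)^2\le1$ and $\gamma$ as in \eqref{eq:omega}. Let $\rho=\lambda^{1-p/\alpha}$. Split $g_u=g_1+g_2$, where $g_1$ contains the terms with $\mu_j>\rho$. By Cauchy--Schwarz and the embedding condition,
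\[
g_1(X)^2\le\sum_{j:\,\mu_j>\rho}\mu_j^\gamma\phi_j(X)^2\le\rho^{\gamma-\alpha},
\qquad\text{while}\qquad
\|g_2\|_\nu^2\le\rho^\gamma .
\]
Lemma~\ref{lem:leverage} gives $\Gamma(\lambda)\lesssim\rho^{\gamma-\alpha}\lambda^{-p}+\rho^\gamma\lambda^{-\alpha}=2\lambda^{-\omega}$, which proves \eqref{eq:Gammabound}.

Now let $\lambda$ attain the minimum in $\Psi(\bar\lambda_n)$. If $C_0\lambda\le1$, combine Proposition~\ref{prop:decomp}, Lemma~\ref{lem:conc} and \eqref{eq:Gammabound} at the level $C_0\lambda$. Otherwise use the zero predictor.

\subsubsection*{Lower bound}

Appendix~\ref{app:known} shows that $\lambda^\beta$ is unavoidable. By Lemma~\ref{lem:cross}, it suffices to show the same for $\lambda^{2-\omega}/N$. If $\beta\le2$, then $\lambda^{2-\omega}/N=\lambda^{2-\alpha}/N\le\lambda^\beta$ on $[\lambda_n,1]$, and there is nothing to prove. So let $\beta>2$ and fix $\lambda\in[\lambda_n,1]$.

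For $\PG$ and $\PS$, we choose $D$ with $2\lambda^{-p}\le D\lesssim\lambda^{-p}$, so that $D\lesssim n\le N$. We then verify conditions (a)--(d) of Lemma~\ref{lem:fano}, with $K\lesssim1$, for every $\tau$ such that
\begin{equation}\label{eq:tau}
0<\tau^2\le c\,\mu^2/N,
\end{equation}
where $\mu\asymp\lambda$ and $c>0$ is a small constant. This suffices. At $\lambda=\lambda_n$ we have $D\ge2n$ and take $\tau^2=c\mu^2/N$. For general $\lambda$, we take the minimum of this value and $\sigma^2/n$. The lower bound $c_KD\tau^2$ then gives \eqref{eq:unavoidable} for $\lambda^{2-p}/N$.

\subsubsection*{The Gaussian class}

\paragraph{Perturbed covariance:} Let $\nu_0$ have covariance $\Sigma^0=\sum_{j\ge1}\mu_je_j\otimes e_j$, where $\mu_j=j^{-1/p}$. Take $D=\lceil2\lambda^{-p}\rceil$, $\mu=\mu_{D+1}$, $f_0=\phi_1/2$, $\psi_j=\phi_{j+1}$, and $\Theta=\{\|\theta\|^2\le2D\tau^2\}$. Condition (a) holds by Markov's inequality. As a vector,
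\[
f_\theta=\tfrac12(e_1+t),\qquad\text{where}\quad t=2\sum_{j=1}^D\theta_j\mu_{j+1}^{-1/2}e_{j+1}.
\]
By \eqref{eq:tau}, for $c$ small enough and all $\theta\in\Theta$,
\begin{equation}\label{eq:tsmall}
\frac{\|t\|^2}{\mu}\le\frac{4\|\theta\|^2}{\mu^2}\le\frac{8cD}{N}\le\frac1{32}.
\end{equation}
Let $R$ be the rotation of the plane spanned by $e_1$ and $t$ that takes $e_1$ to the direction of $e_1+t$. Its angle is $a=\arctan\|t\|$, and it fixes the orthogonal complement of the plane. Let $\nu_\theta$ be centered Gaussian with covariance $R\Sigma^0R^\top$. The spectrum is unchanged, and $f_\theta$ equals $\|e_1+t\|/2\le1$ times the top eigenfunction, whose eigenvalue is one. Hence $(\nu_\theta,f_\theta)\in\PG$.

\paragraph{Divergence bound:} The two covariances differ only on the span of $e_1,\dots,e_{D+1}$, where they have equal determinants. On this space $\sum_{i,j}R_{ij}^2=D+1$, so
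\[
2\,\KL(\nu_\theta\|\nu_0)=\sum_{i,j\le D+1}R_{ij}^2\Big(\frac{\mu_j}{\mu_i}-1\Big)
\le\frac1\mu\sum_{i\ne j}R_{ij}^2
\le\frac{\|R-I\|_F^2}{\mu}
=\frac{4(1-\cos a)}{\mu}
\le\frac{2\|t\|^2}{\mu}.
\]
With \eqref{eq:tsmall}, this proves (b). Next, $R^\top t=t\cos a+\|t\|e_1\sin a$. By \eqref{eq:tsmall}, $\|t\|^4\le16\|\theta\|^4/\mu^2\le4\|\theta\|^2$. Therefore
\[
\|\psi_\theta\|_{\nu_\theta}^2=\tfrac14\ip{R^\top t}{\Sigma^0R^\top t}
\le\|\theta\|^2+\tfrac14\|t\|^4\le2\|\theta\|^2\le4D\tau^2,
\]
which proves (c).

\paragraph{Separation:} We have $\KL(\nu_\theta\|\nu_0)\le1/32$, so Pinsker's inequality bounds the total variation distance by $1/8$. It follows that $(\nu_\theta\wedge\nu_{\theta'})(B)\ge\nu_0(B)-1/4$ for every event $B$. Under $\nu_0$, the variable $\psi_{\theta-\theta'}(X)$ is centered Gaussian with variance $\|\theta-\theta'\|^2$. Its absolute value is at least $\|\theta-\theta'\|/2$ with probability at least $1/2$. Hence the integral in (d) is at least $\|\theta-\theta'\|^2/16$.

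\subsubsection*{The Sobolev class}

Let $\nu_0$ be the uniform design, and let $T$ be the integral operator of $k$ with respect to Lebesgue measure. Its eigenfunctions form the real trigonometric basis, and the constant function has the largest eigenvalue, $\kappa$. Let $M\ge1$ be the least integer with $D=(2M+1)^d-1\ge2\lambda^{-p}$. Let $\psi_1,\dots,\psi_D$ be the nonconstant basis functions of degree at most $M$ in each variable. Write $T\psi_j=\kappa_j\psi_j$ and $\mu=\min_j\kappa_j$. Then $\mu\asymp\lambda$ and $\sum_j\psi_j^2=D$ everywhere.

\paragraph{Parameter set:} Let $f_0$ be the constant $h=\frac12(\kappa/2)^{\beta/2}$, and put $\widetilde\psi_\theta=\sum_j(\kappa/\kappa_j)\theta_j\psi_j$. Define
\[
\Theta=\Big\{\theta:\ \|\psi_\theta\|_\infty\le2\tau\sqrt D,\quad\|\widetilde\psi_\theta\|_\infty\le2(\kappa/\mu)\tau\sqrt D\Big\}.
\]
Condition (c) is immediate. For (a), let $G$ be the uniform grid with $\lceil2\pi dM\rceil$ points per axis, so that $|G|\lesssim D$. If $g$ is a trigonometric polynomial of degree at most $M$ in each variable, then Bernstein's inequality $\|\partial_ig\|_\infty\le2\pi M\|g\|_\infty$ implies $\|g\|_\infty\le2\max_G|g|$. Under $\Pi$, the values of $\psi_\theta$ and $\widetilde\psi_\theta$ on $G$ are jointly Gaussian, with standard deviations at most $\tau\sqrt D$ and $(\kappa/\mu)\tau\sqrt D$. For any centered Gaussian vector $(W_i)$, the inequality of \citet{sidak1967} states that $\PP(|W_i|\le a_i\text{ for all }i)\ge\prod_i\PP(|W_i|\le a_i)$. Hence $\Pi(\Theta)\ge(2/3)^{2|G|}$, which proves (a).

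\paragraph{Perturbed density:} Put $\eta=2(\kappa/\mu)\tau\sqrt D/h$. By \eqref{eq:tau}, $\eta^2\lesssim cD/N$, and we choose $c$ so that $\eta\le1/6$. On $\Theta$, both $|\psi_\theta|$ and $|\widetilde\psi_\theta|$ are at most $\eta h$. Let $\nu_\theta$ be the design with input density
\[
\varrho_\theta=\frac1{Z_\theta}\cdot\frac{h+\widetilde\psi_\theta}{h+\psi_\theta},
\]
where $Z_\theta$ is the normalizing constant. Both the ratio and $Z_\theta$ lie between $(1-\eta)/(1+\eta)$ and its reciprocal. Hence $\varrho_\theta\in[1/2,2]$ and $|\varrho_\theta-1|\le6\eta$. The integral operator of $k$ with respect to this density maps $f_\theta=h+\psi_\theta$ to
\[
T(\varrho_\theta f_\theta)=Z_\theta^{-1}\,T(h+\widetilde\psi_\theta)=(\kappa/Z_\theta)\,f_\theta .
\]
So $f_\theta$ is an eigenfunction of the design $\nu_\theta$, with eigenvalue at least $\kappa/2$. Since $\|f_\theta\|_{\nu_\theta}\le2h=(\kappa/2)^{\beta/2}$, the source condition holds and $(\nu_\theta,f_\theta)\in\PS$.

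\paragraph{Divergence bound and separation:} We have $\KL(\nu_\theta\|\nu_0)\le\int(\varrho_\theta-1)^2\le36\eta^2\lesssim D/N$, which proves (b). Since $\nu_\theta\wedge\nu_{\theta'}\ge\nu_0/2$, the integral in (d) is at least $\|\theta-\theta'\|^2/2$.

\subsubsection*{The embedding class}

\paragraph{Perturbed design:} Take $c_0,D,q,\mu,b$ as in \eqref{eq:params}. Set $\zeta=\lambda^{\alpha-p}$ if $\beta<2+\alpha$, and $\zeta=1$ otherwise. Let
\[
\rho=c_0\zeta^{1/\alpha},\qquad a=\sqrt{\rho/\zeta}.
\]
Then $Dq\le\zeta/2$ and $\mu\le\rho/4$. Let $\delta\ge0$ satisfy $\delta^2\le1/(8Nq)$. Since $Nq\ge1/2$, we have $\delta\le1/2$. The design $\nu_s$ puts mass $q(1\pm\delta s_j)/2$ on
\[
x_j^\pm=ae_0\pm be_j,\qquad j=1,\dots,D,
\]
mass $\zeta-Dq$ on $ae_0$, and mass $1-\zeta$ on the origin. Identify $s$ with $\sum_js_je_j$. On the span of $e_0,\dots,e_D$, the covariance is
\[
\Sigma=\Lambda+\chi\,(e_0\otimes s+s\otimes e_0),\qquad
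\Lambda=\operatorname{diag}(\rho,\mu,\dots,\mu),\qquad\chi=abq\delta .
\]
Note that $\chi^2=\rho\mu q\delta^2/\zeta$, so $D\chi^2\le\rho\mu/8$. The operator $\Lambda^{-1/2}(\Sigma-\Lambda)\Lambda^{-1/2}$ has norm $(D\chi^2/(\rho\mu))^{1/2}\le1/2$. Hence $\Lambda/2\preceq\Sigma\preceq3\Lambda/2$.

\paragraph{Membership in the class:} The largest eigenvalue is at most $3c_0/2\le1$. The other $D$ are at most $c_0\lambda\le(D+1)^{-1/p}$, so Assumption~\ref{as:cap} holds. The function $x\mapsto-x^{\alpha-1}$ is operator monotone, so at every point $x$ of the support,
\[
\sum_j\mu_j^\alpha\phi_j(x)^2=\ip{x}{\Sigma^{\alpha-1}x}\le2\ip{x}{\Lambda^{\alpha-1}x}
\le2\Big(\frac{\rho^\alpha}{\zeta}+\frac{\mu^\alpha}{q}\Big)\le6c_0^\alpha\le1 .
\]
The plane spanned by $e_0$ and $s$ is invariant under $\Sigma$, and the remaining nonzero eigenvalues equal $\mu$. Thus the top eigenvalue $\rho'$ does not depend on $s$ and lies in $[\rho,3\rho/2]$. Its eigenvector is $e_0+ts$, where
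\[
t=\frac{\chi}{\rho'-\mu}\in\Big[\frac{2\chi}{3\rho},\frac{4\chi}{3\rho}\Big],
\qquad\text{so that}\qquad Dt^2\le1 .
\]
Take $f_s=\frac12\rho^{(\beta-1)/2}(e_0+ts)$. This is a multiple of the top eigenfunction with $\|f_s\|_{\nu_s}^2\le\frac12\rho^{\beta-1}\rho'\le(\rho')^\beta$. Hence $(\nu_s,f_s)\in\PE$.

\paragraph{Assouad's lemma:} The values of $f_s$ at $ae_0$ and at the origin do not depend on $s$. So the family has the form required by Lemma~\ref{lem:assouad}, with $F=\frac12\rho^{(\beta-1)/2}a$ and $\Delta=\frac12\rho^{(\beta-1)/2}bt$. At $\delta^2=1/(8Nq)$,
\[
Dq\Delta^2\asymp D\rho^{\beta-3}\mu\chi^2
\asymp\frac{D\rho^{\beta-2}\mu^2}{\zeta N}
\asymp\zeta^{(\beta-2)/\alpha-1}\,\frac{\lambda^{2-p}}{N}
=\frac{\lambda^{2-\omega}}{N}.
\]
When $\lambda=\lambda_n$ we have $nq\le1$, and the lemma gives the first part of \eqref{eq:unavoidable}. For general $\lambda$, note that $\Delta$ is continuous in $\delta$ and vanishes at $\delta=0$. If $nq\Delta^2>\sigma^2$, decrease $\delta$ until equality holds. The lemma then gives the second part of \eqref{eq:unavoidable}. This completes the lower bound.

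\subsubsection*{The explicit rate}

Let $\mathcal B_1(\lambda)=\lambda^\beta$ and $\mathcal B_2(\lambda)=\lambda^{2-\omega}/N$. Let $m_i$ be the minimum of $\mathcal B_i+\mathcal V$ over $[\lambda_n,1]$. Both $\mathcal B_i$ are increasing, so evaluating at the smaller of the two minimizers shows that $\max\{m_1,m_2\}\le\Psi(\lambda_n)\le m_1+m_2$.

Let $y_i$ be the common value of $\mathcal B_i$ and $\mathcal V$ at their crossing point in $(0,\infty)$, with $y_i=0$ if $\sigma=0$. Each of $\mathcal B_i(\lambda_n)$, $y_i$ and $\mathcal V(1)$ is a lower bound for $m_i$. According to whether the crossing point lies below, inside or above $[\lambda_n,1]$, twice one of them is an upper bound. Thus $m_i\asymp\mathcal B_i(\lambda_n)+y_i+\mathcal V(1)$. The four terms of \eqref{eq:explicit} are $\mathcal B_1(\lambda_n)$, $y_1$, $\mathcal B_2(\lambda_n)$ and $y_2$, and $\mathcal V(1)\le y_1$. \qed

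\subsection{Proof of Corollary~\ref{cor:unlabeled}}\label{app:unlabeled}

If $N\gtrsim\lambda_*^{2-\omega-\beta}$, evaluate the objective in $\Psi$ at $\lambda_*$ and use $\mathcal V(\lambda_*)\le\lambda_*^\beta$. Conversely, suppose that $\Psi(\lambda_n)\lesssim\lambda_*^\beta$, and let $\lambda$ be the minimizer. If $\lambda_*=\lambda_n$, then $\lambda\ge\lambda_*$. Otherwise $\mathcal V(\lambda)\lesssim\lambda_*^\beta=\mathcal V(\lambda_*)$, so $\lambda\gtrsim\lambda_*$. In both cases, $\lambda_*^{2-\omega}/N\lesssim\lambda^{2-\omega}/N\lesssim\lambda_*^\beta$. \qed

\subsection{Proof of Theorem~\ref{thm:rough}}\label{app:rough}

\subsubsection*{Upper bound}

Let $\lambda=\max\{n^{-1/(\beta+p)},C_0\bar\lambda_N\}$. If $\lambda>1$, use the zero predictor. Otherwise, use the semi-supervised ridge estimator of \citet{caponnetto2010},
\[
\widetilde w=(\hS_N+\lambda I)^{-1}\widehat z,\qquad\widehat z=\frac1n\sum_{i\le n}Y_iX_i .
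\]
Let $z=\EE[YX]$ and $w_\lambda=\Sigma_\lambda^{-1}z$. Since $\beta\le2$,
\[
\|w_\lambda-f\|_\nu^2=\sum_j\frac{\lambda^2\mu_j^\beta}{(\mu_j+\lambda)^2}u_j^2\le\lambda^\beta .
\]
We have $(\hS_N+\lambda I)(\widetilde w-w_\lambda)=(\widehat z-z)-(\hS_N-\Sigma)w_\lambda$. On $\Ev_N$, we also have $\hS_N+\lambda I\succeq\frac34\Sigma_\lambda$, so
\[
\|\widetilde w-w_\lambda\|_\nu\le\tfrac43\|\Sigma_\lambda^{-1/2}(\widehat z-z)\|+\tfrac43\|\Sigma_\lambda^{-1/2}(\hS_N-\Sigma)w_\lambda\|.
\]
The first norm on the right has second moment at most $\EE[Y^2\ell_\lambda(X)]/n\lesssim\lambda^{-p}/n$. Since $|f|\le1$, Lemma~\ref{lem:leverage} bounds the second moment of the second norm by
\[
\frac{\EE[\ip{w_\lambda}{X}^2\ell_\lambda(X)]}{N}
\lesssim\frac{\EE\,\ell_\lambda(X)+\lambda^{-\alpha}\|w_\lambda-f\|_\nu^2}{N}
\lesssim\frac{\lambda^{-p}}{n}+\lambda^\beta .
\]
Finally, $\|X\|\le1$ in $\PE$, so $\|\widetilde w\|\le1/\lambda$ and the loss never exceeds $4/\lambda^2$. By Lemma~\ref{lem:conc} with $N$ in place of $n$, the event $\Ev_N^c$ contributes at most a constant times $\lambda^\beta$. Since $\lambda^{-p}/n\le\lambda^\beta$, the risk is $\lesssim\lambda^\beta$.

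\subsubsection*{Lower bound}

\paragraph{Known design:} Take $\lambda=n^{-1/(\beta+p)}$ and use the construction that follows \eqref{eq:params}, with $q=\lambda^p/2$ in place of $\lambda^\alpha/2$. The design still belongs to the class, because $\mu^\alpha/q\le1$. Let $\Delta^2=\mu^\beta$ and use labels in $\{-1,1\}$. Then $Dq\in[1/4,1/2]$, the source condition holds, and $nq\Delta^2\le1$. Lemma~\ref{lem:assouad} gives the lower bound $n^{-\beta/(\beta+p)}$.

\paragraph{Known regression function:} Let
\[
q=\frac1{4N},\qquad\mu=\frac13\,4^{-1/p}N^{-1/\alpha},\qquad a=\sqrt{2\mu},\qquad b=\sqrt{\mu/q},\qquad F=(\mu/3)^{\beta/2}.
\]
For $s\in\{-1,1\}$, put mass $1/2$ on $ae_0$ with label $F$. Put mass $q$ on $b(e_0+se_1)$ and the remaining mass on the origin, both with label zero. The covariance is
$\mu\left(\begin{smallmatrix}2&s\\s&1\end{smallmatrix}\right)$. Its eigenvalues lie in $[\mu/3,3\mu]$, so Assumption~\ref{as:cap} holds. The two eigenfunctions form an orthonormal basis of the functions supported on the two nonzero atoms. Hence the embedding sum is at most $(3\mu)^\alpha/q\le1$, and the target lies in their span. Since $\|f\|_\nu^2=F^2/2\le(\mu/3)^\beta$, the source condition holds.

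Draw $s$ uniformly. With probability at least $3/4$, the rare point does not appear among the $N$ covariates, and then the data are independent of $s$. For any $w\in\HH$ with coordinates $w_0,w_1$ along $e_0,e_1$, the loss averaged over $s$ is
\[
\tfrac12(aw_0-F)^2+\mu(w_0^2+w_1^2)\ge\tfrac12\big[(aw_0-F)^2+(aw_0)^2\big]\ge F^2/4 .
\]
The minimax risk is therefore at least $3F^2/16\asymp N^{-\beta/\alpha}$. \qed

\end{document}
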